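\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dbf}{\mathrm{dbf}}
\newcommand{\DBF}{\mathrm{DBF}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Optimal Speedup for Segregated Mixed-Criticality Components with Tolerance Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tolerance limits allow some critical tasks of a component to overrun without disturbing the rest of a mixed-criticality system. Gu, Easwaran, Phan and Shin introduced these limits together with a uniprocessor EDF test, which is exponential in the number of components as stated. We show that this test needs processor speedup $2$, the same as worst-case reservation. We then extend EDF by one parameter per component, and derive a test that accepts every system satisfying their flat schedulability condition. For integer task parameters and bounded utilization, the new test is pseudo-polynomial for any number of components. For constrained deadlines it has speedup factor $(1+\sqrt5)/2$ on segregated systems, in which components with a positive limit contain only high-criticality tasks. No online scheduler does better, and EDF with tightened deadlines needs at least $5/3$ under any analysis. If one component is exempt from this restriction, our factor is below $1.84$, and every online scheduler needs more than $1.78$. Finally, when all limits are zero, we give closed-form tightened deadlines with which plain EDF attains the optimal factor $(1+\sqrt5)/2$ for constrained deadlines. The previous bound for EDF was $1.866$.
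\end{abstract}

\section{Introduction}

Embedded platforms often host functions of different importance on one processor. In Vestal's model~\cite{Ves07}, a high-criticality ($HC$) task has both an optimistic and a conservative Worst-Case Execution Time (WCET). Classical mixed-criticality schedulers abandon all low-criticality ($LC$) tasks as soon as one optimistic estimate is exceeded.

Gu, Easwaran, Phan and Shin~\cite{GEPS15} proposed a more selective response. They group tasks into components and give each component a tolerance limit. Overruns affect other components only after this limit is exceeded. Their main result, Theorem~1 of~\cite{GEPS15}, is a sufficient test for such systems under flat Earliest Deadline First (EDF) scheduling with tightened deadlines.

That result leaves two issues. The test enumerates one mode-switch instant for each $HC$ component, and so its stated complexity is exponential. It also carries no guarantee on how much processor capacity it may waste. The usual measure of this waste is the speedup factor, and the trivial policy of reserving conservative WCETs has factor $2$. We show that the test of~\cite{GEPS15} has no smaller factor, and that part of this loss is due to EDF itself.

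\textbf{Contributions.} We consider constrained-deadline sporadic tasks with two criticality levels on one processor. A component is \emph{mixed} if it has a positive limit and tasks of both criticalities. A system is \emph{segregated} if it has no mixed component. The systems evaluated in~\cite{GEPS15} are segregated, and the general two-component design recommended there has at most one mixed component. Let $\varphi=(1+\sqrt5)/2\approx1.618$.
\begin{enumerate}
\item We define \emph{Stretched EDF}, which has EDF as a special case, and give a test for it (Theorem~\ref{thm:test}). The test applies to all component systems and includes Theorem~1 of~\cite{GEPS15}. For integer parameters and bounded utilization it is pseudo-polynomial for any number of components (Theorem~\ref{thm:dom}).
\item For arbitrary tolerance limits, the test has speedup factor $\varphi$ on segregated systems, and less than $1.84$ on systems with at most one mixed component (Theorem~\ref{thm:speed}).
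\item When all limits are zero, plain EDF with explicit tightened deadlines has factor $\varphi$ (Theorem~\ref{thm:edf}).
\item On segregated systems, the scheduler of~\cite{GEPS15} needs factor at least $5/3>\varphi$, so no sharper analysis of it can match our result (Theorem~\ref{thm:lbedf}). The factor $\varphi$ is optimal among online schedulers, and is unattainable once a mixed component is allowed (Theorem~\ref{thm:lb}).
\end{enumerate}
Table~\ref{tab:summary} lists these bounds, along with a bound for implicit deadlines that follows easily from known fluid techniques. For constrained deadlines and two or more mixed components, we improve the complexity of the test but obtain no factor below $2$.

\begin{table}[t]
\caption{Speedup factors. Lower bounds hold for all online schedulers.}
\label{tab:summary}
\centering
\begin{tabular}{l|c|c|c}
Class of systems & Earlier & Here & Lower\\ \hline
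All limits zero, plain EDF & $1.866$ & $\varphi$ & $\varphi$\\
Segregated & $2$ & $\varphi$ & $\varphi$\\
At most one mixed component & $2$ & $<1.84$ & $>1.78$\\
Implicit deadlines, fluid rates & $2$ & $4/3$ & $4/3$
\end{tabular}
\end{table}

\textbf{Related Work.} The classical model is the case in which all limits are zero. There, EDF with tightened (virtual) deadlines has the optimal factor $4/3$ for implicit deadlines~\cite{BBA12}. For constrained deadlines, the best earlier bound for it that we know of is $1+\sqrt3/2\approx1.866$~\cite{JACM15}, which also covers arbitrary deadlines. Demand-based tests with heuristic deadline tuning were developed in~\cite{EkYi12,Eas13}, and an exact test by state exploration in~\cite{PPGG24}. Our task-level demand bounds use the two release patterns of~\cite{Eas13,GEPS15}.

The factor $\varphi$ is known to be optimal for finite sets of classical jobs~\cite{TC12}. Li and Baruah~\cite{LiBa10} reached it for classical sporadic tasks by planning job priorities over a busy interval, and Guan et al.~\cite{GES11} made the run-time cost of this approach polynomial. From them we take the idea of restarting the priority order at a preemption. Our load condition for segregated systems also extends that of~\cite{LiBa10}. Stretched EDF, however, needs no precomputed plan. Other ways to preserve $LC$ service under a limited number of overruns appear in~\cite{BDBB18,FMC18}. We know of no earlier factor below $2$ for the isolation requirement of~\cite{GEPS15} with positive limits.

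\section{System Model}

\subsection{Tasks and Components}

We use the model of~\cite{GEPS15}. There are $n$ sporadic tasks on a preemptive unit-speed processor. Task $\tau_i$ has minimum separation $T_i$, relative deadline $D_i\le T_i$, and WCETs $0<C_i^L\le C_i^H$, which are equal for an $LC$ task. A job $J$ of $\tau_i$ has release time $r(J)$ and \emph{real deadline} $r(J)+D_i$, and needs at most $C_i^H$ units of execution. It \emph{overruns} when it has received $C_i^L$ units without finishing. An online scheduler learns of a job at its release, and learns its requirement only by executing it.

The tasks are divided into components $\CC_1,\dots,\CC_p$. Component $\CC_j$ has an integer tolerance limit $TL_j\ge0$, which is zero if $\CC_j$ has no $HC$ task.

\subsection{Execution Model}

\textbf{Mode Switches.} The Internal Mode Switch (IMS) of $\CC_j$ is the first overrun in $\CC_j$. The External Mode Switch (EMS) is the first instant at which $TL_j+1$ distinct tasks of some $\CC_j$ have overrun. An $HC$ task moves from $LC$ mode to $HC$ mode at its own first overrun or at the EMS, whichever comes first. An $LC$ task is dropped at the IMS of its component or at the EMS, whichever comes first.

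A job is \emph{pending} if it is released, unfinished and not dropped. A schedule is \emph{correct} if no job is pending at its real deadline. Modes may be reset when no job is pending. What follows a reset is a legal run from the initial state, so we ignore resets.

\textbf{Tightened Deadlines.} Each task has a tightened deadline $D_i^L$ with $C_i^L\le D_i^L\le D_i$, and $D_i^L=D_i$ for $LC$ tasks. The \emph{current deadline} $d(J)$ is the real deadline if the task of $J$ is in $HC$ mode, and $r(J)+D_i^L$ otherwise. It never decreases. A \emph{miss} occurs at $t$ if, after all events at $t$, some pending job has $d(J)\le t$. A schedule without misses is correct.

\subsection{Feasibility and Speedup}

Let $[a]_0=\max\{0,a\}$. The number of jobs of $\tau_i$ that fit in an interval of length $t$ is
\[
N_i(t)=\bigl[\lfloor (t-D_i)/T_i\rfloor+1\bigr]_0 .
\]
For component $\CC_j$ we use four sums.
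\begin{itemize}
\item $\mu_j(t)$ is the sum of $N_i(t)C_i^L$ over its $LC$ tasks.
\item $A_j(t)$ is the sum of $N_i(t)C_i^L$ over its $HC$ tasks.
\item $H_j(t)$ is the sum of $N_i(t)C_i^H$ over its $HC$ tasks.
\item $B_j(t)$ is the largest sum of $N_i(t)(C_i^H-C_i^L)$ over at most $TL_j$ of its $HC$ tasks.
\end{itemize}
We write $\mu$, $A$ and $H$ for the totals over all components, and put
\[
M(t)=\sum_j\bigl(A_j(t)+\max\{\mu_j(t),B_j(t)\}\bigr).
\]
The utilizations $U^M$ and $U^H$ are the limits of $M(t)/t$ and $H(t)/t$ as $t\to\infty$.

As usual, the benchmark is a clairvoyant scheduler that knows the whole job sequence. It must complete all $HC$ jobs on time. It must complete the $LC$ jobs of $\CC_j$ only if the sequence has no overrun in $\CC_j$ and exceeds no tolerance limit. A system is \emph{feasible} if this is possible for every sequence. A set of jobs can be scheduled exactly when no interval contains more demand than its length~\cite{BMR90}. The largest required demand in an interval of length $t$ is $\max\{M(t),H(t)\}$, attained by synchronous periodic releases. Hence feasibility is equivalent to
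\begin{equation}
M(t)\le t\quad\text{and}\quad H(t)\le t\qquad\text{for all }t\ge0.
\label{eq:feas}
\end{equation}

\begin{definition}
A test (or scheduler) has \emph{speedup factor} $s\ge1$ on a class of systems if it accepts (or correctly schedules) every feasible system of the class once all WCETs are divided by $s$. Scheduler parameters, such as tightened deadlines, may be chosen separately for each system.
\end{definition}

Worst-case reservation has factor $2$, since \eqref{eq:feas} gives $\mu(t)+H(t)\le2t$.

\subsection{Scheduling Strategy}

Each component receives a \emph{stretch} $\gamma_j\ge1$. Let $\gamma(J)=\gamma_j$ for an $LC$ job of $\CC_j$, and $\gamma(J)=1$ for every $HC$ job. The key of $J$ relative to an origin $o$ is
\[
\key_o(J)=\gamma(J)\,\bigl(d(J)-o\bigr).
\]
Smaller keys run first. An $LC$ job therefore yields to $HC$ jobs with moderately later deadlines, which limits the $LC$ work done ahead of an overrun. The origin has to match the start of the relevant busy interval, and we keep track of it with a stack.

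The stack consists of frames $(o_1,\kappa_1),\dots,(o_m,\kappa_m)$ from bottom to top, each holding an origin and a threshold. It is initially empty. A job $J$ \emph{reaches level} $l\in\{1,\dots,m+1\}$ if $\key_{o_k}(J)<\kappa_k$ for all $k<l$. In particular, every job reaches level $1$.

The events are completions, mode switches and releases. Simultaneous events are handled one at a time in this order. After each event, \emph{Stretched EDF} empties the stack if no job is pending, and otherwise proceeds as follows.
\begin{enumerate}
\item Find the highest level $l$ reached by a pending job.
\item If $l=m+1$, push a frame whose origin is the current time. Otherwise, delete the frames above frame $l$.
\item Among the pending jobs that reach level $l$, run one with the smallest $\key_{o_l}$, and set $\kappa_l$ to this key.
\end{enumerate}

If all stretches equal $1$, reaching a level just means that $d(J)$ is below a bound. The rule is then plain EDF on current deadlines, which is the scheduler of~\cite{GEPS15}.

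Each frame can be associated with the job that last set its threshold. For a frame below the top, this job was preempted by a release and has not run since. These jobs are distinct and unfinished, so before the first miss they belong to distinct tasks. The stack thus has at most $n$ frames, and an event costs $O(n^2)$ arithmetic operations.

\section{Schedulability Test for Stretched EDF}

In Section~\ref{sec:interval} we identify a busy interval that precedes a miss. We bound the demand of a task in this interval in Section~\ref{sec:task}, and that of a component in Section~\ref{sec:comp}. The test follows in Section~\ref{sec:test}.

\subsection{The Interval Before a Miss}
\label{sec:interval}

The stack guarantees an interval into which no work is carried.

\begin{lemma}
\label{lem:window}
Let $J$ be pending after all events at time $t$. There is an instant $o\le r(J)$ such that the processor is busy throughout $[o,t)$, and every job that runs in $[o,t)$ was released at or after $o$. While such a job runs, its $\key_o$ is at most the value of $\key_o(J)$ at time $t$.
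\end{lemma}
\begin{IEEEproof}
We show by induction that two properties hold after each event has been handled.
\begin{itemize}
\item[(i)] A pending job that reaches level $l\le m$ was released at or after $o_l$.
\item[(ii)] No pending job reaches level $m+1$.
\end{itemize}
Keys never decrease, so an event cannot make an already pending job reach a new level of the existing stack. A newly released job satisfies (i) trivially. By (ii), only such a job can reach a newly pushed frame. Step~3 does not change which jobs reach levels up to $l$, so it preserves (i). It establishes (ii), because $\kappa_l$ becomes the smallest key of a pending job that reaches level $l$.

Next, the threshold of a frame never decreases. When Step~3 updates an existing frame $l$, no pending job reaches level $l+1$, so every candidate has key at least the old $\kappa_l$.

Now let $l$ be the highest level reached by $J$ at time $t$. By (ii), $l\le m$. Put $o=o_l$. Then $o\le r(J)$ by (i), and $\key_o(J)\ge\kappa_l$. Frame $l$ has existed since time $o$, so the processor has not idled since then. At each moment of $[o,t)$ the running job reached level $l$, and hence was released at or after $o$. Its $\key_o$ was equal to the threshold of frame $l$ if that frame was on top, and smaller otherwise. That threshold was at most its value at $t$.
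\end{IEEEproof}

Suppose the first miss occurs at time $t$ and involves job $J$, so that $d(J)=t$. Apply Lemma~\ref{lem:window}, shift time so that $o=0$, and put $h=\gamma(J)\,t\ge t$.

We \emph{charge} each job for its execution in $[0,t)$, and we charge $J$ a further positive amount at time $t$. This amount is so small that the charge of $J$ stays below its requirement, and below its $LC$ WCET if its task is not in $HC$ mode. The total charge exceeds $t$. Every charged job is released at or after $0$. Whenever it is charged, its current deadline is at most $h$ if it is an $HC$ job, and at most $h/\gamma_j$ if it is an $LC$ job of $\CC_j$.

\subsection{Dbf of a Task}
\label{sec:task}

Let $z_i$ be the instant at which $\tau_i$ is dropped or enters $HC$ mode. For all such instants, we use the value $0$ if the event precedes the interval, and $\infty$ if it has not happened by $t$. For $z\in[0,\infty]$ define the demand bound functions (dbf)
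\begin{align*}
P_i(h,z)&=\sum_{k\ge0:\;kT_i+D_i^L\le h}\min\{C_i^L,[z-kT_i]_0\},\\
Q_i(h,z)&=N_i(h)\,C_i^L\\
&\quad+N_i\bigl(\min\{h,h-z+D_i^L\}\bigr)(C_i^H-C_i^L),
\end{align*}
where $N_i(-\infty)=0$. Function $P_i$ describes periodic releases starting at $0$, and is continuous and nondecreasing in $z$. Function $Q_i$ describes periodic releases ending with a real deadline at $h$, and is nonincreasing in $z$.

\begin{lemma}
\label{lem:task}
An $LC$ task $\tau_i$ of $\CC_j$ is charged at most $P_i(h/\gamma_j,z_i)$. An $HC$ task $\tau_i$ is charged at most $\max\{P_i(h,z_i),Q_i(h,z_i)\}$.
\end{lemma}
\begin{IEEEproof}
Suppose first that all the charge of $\tau_i$ is incurred before $z_i$. This is always so for an $LC$ task. The $(k+1)$-st charged job is released no earlier than $kT_i$, and is charged at most $\min\{C_i^L,[z_i-kT_i]_0\}$. Its tightened deadline is at most $h/\gamma_j$ or $h$, according to its criticality. This gives the bound $P_i$.

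Otherwise $\tau_i$ is an $HC$ task, and some job $J'$ of it is charged at or after $z_i$. The real deadline of $J'$ is at most $h$. The same holds for earlier jobs, and also for later charged jobs, since these run in $HC$ mode. So at most $N_i(h)$ jobs are charged. A job whose tightened deadline precedes $z_i$ has finished without overrunning, because there is no miss before $t$. Hence every job charged more than $C_i^L$ is released at or after $[z_i-D_i^L]_0$. There are at most $N_i(\min\{h,h-z_i+D_i^L\})$ such jobs, which gives the bound $Q_i$.
\end{IEEEproof}

\subsection{Dbf of a Component}
\label{sec:comp}

For $0\le y\le x\le\infty$ let $R_i(h,x,y)=\max\{P_i(h,x),Q_i(h,y)\}$, and define
\begin{align*}
\dbf_j(h,x,y)&=\sum_{LC\text{ tasks of }\CC_j}P_i(h/\gamma_j,y)\\
&\hspace{-1cm}+\max_{S}\Bigl(\sum_{\tau_i\in S}R_i(h,x,y)+\sum_{\tau_i\notin S}R_i(h,x,x)\Bigr),\\
\DBF_j(h,x)&=\max_{0\le y\le x}\dbf_j(h,x,y).
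\end{align*}
The last two sums range over the $HC$ tasks of $\CC_j$, and $S$ ranges over sets of at most $TL_j$ of them.

\begin{lemma}
\label{lem:comp}
Let $x$ be the EMS instant, and let $y_j$ be the earlier of $x$ and the IMS instant of $\CC_j$. Then $\CC_j$ is charged at most $\dbf_j(h,x,y_j)$.
\end{lemma}
\begin{IEEEproof}
The $LC$ tasks of $\CC_j$ have $z_i=y_j$. Its $HC$ tasks have $y_j\le z_i\le x$, and at most $TL_j$ of them have $z_i<x$. Take these as $S$, and use Lemma~\ref{lem:task} with the monotonicity of $P_i$ and $Q_i$.
\end{IEEEproof}

Since $C_i^L\le D_i^L$, we have $P_i(h',z)=P_i(h',h)$ whenever $h'\le h\le z$. Replacing an instant larger than $h$ by $h$ therefore leaves every $P_i$ unchanged, and decreases no $Q_i$. In particular,
\begin{equation}
\DBF_j(h,\infty)\le\DBF_j(h,h).
\label{eq:inf}
\end{equation}

\subsection{The Test and Its Complexity}
\label{sec:test}

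One condition protects the $HC$ jobs, and a second protects the $LC$ jobs.

\begin{theorem}
\label{thm:test}
Consider any component system, with any tightened deadlines and stretches. Stretched EDF has no miss if, for all $0\le x\le t<\infty$,
\begin{equation}
\sum_j\DBF_j(t,x)\le t,
\label{eq:H}
\end{equation}
and, for all $h\ge0$ and every component $\CC_c$ with an $LC$ task,
\begin{equation}
\dbf_c(h,\infty,\infty)+\sum_{j\ne c}\DBF_j(h,\infty)\le h/\gamma_c .
\label{eq:L}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Consider a first miss as in Section~\ref{sec:interval}. By Lemma~\ref{lem:comp}, $\sum_j\dbf_j(h,x,y_j)>t$. If $J$ is an $HC$ job, then $h=t$. This contradicts \eqref{eq:H}, where we use \eqref{eq:inf} if $x=\infty$. If $J$ is an $LC$ job of $\CC_c$, then $t=h/\gamma_c$. Since $J$ has not been dropped, $x=y_c=\infty$. This contradicts \eqref{eq:L}.
\end{IEEEproof}

Once $t$ and $x$ are fixed, each IMS instant occurs in a single summand and can be maximized separately. This elementary observation removes the exponential enumeration. The details are in the Appendix, where we prove the next theorem.

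\begin{theorem}
\label{thm:dom}
(a) Suppose the inequality of~\cite[Theorem~1]{GEPS15}, with the component demand of Equations~(7) and~(8) of that paper, holds for all interval lengths and switch instants. Then \eqref{eq:H} and \eqref{eq:L} hold with all stretches equal to $1$.

(b) Suppose all task parameters, including $D_i^L$, are integers, and
\[
\delta=\min\{1-U^H,\;1/\max\nolimits_j\gamma_j-U^M\}>0 .
\]
Let $t_{MAX}=\lceil\sum_iC_i^H/\delta\rceil$, and let $g$ be the number of distinct stretches. Then \eqref{eq:H} and \eqref{eq:L} can be decided with $O(g\,n\,t_{MAX}^3)$ arithmetic operations. This is pseudo-polynomial when $\delta$ is bounded below by a positive constant.
\end{theorem}

The comparison in (a) does not include the optional refinement in the appendix of~\cite{GEPS15}.

\section{Speedup Bounds}

\subsection{Systems with at Most One Mixed Component}

We now choose the stretches. Let $\psi\approx1.8393$ be the real root of $\psi^3=\psi^2+\psi+1$.

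\begin{theorem}
\label{thm:speed}
Let $0<\lambda<1$, let $D_i^L=D_i$ for all tasks, and suppose $M(t)\le\lambda t$ for all $t$. The conditions of Theorem~\ref{thm:test} hold in each of the following cases.

(a) The system is segregated, $H(t)\le(1-\lambda^2)t$ for all $t$, and every stretch is $1/\lambda$.

(b) $\CC_1$ is the only mixed component, $\lambda+\lambda^2\le1$, $H(t)\le(1-\lambda^2-\lambda^3)t$ for all $t$, $\gamma_1=1/\lambda$, and every other stretch is $1/(\lambda+\lambda^2)$.

Consequently, for any number of components and any tolerance limits, the test has speedup factor $\varphi$ on segregated systems, and $\psi$ on systems with at most one mixed component.
\end{theorem}
\begin{IEEEproof}
With $D_i^L=D_i$ we have $P_i(h,z)\le N_i(h)C_i^L=Q_i(h,\infty)$ and $Q_i(h,z)\le N_i(h)C_i^H$. Hence
\begin{align}
\DBF_j(t,x)&\le\mu_j(t/\gamma_j)+H_j(t),\label{eq:b1}\\
\DBF_j(h,\infty)&\le\mu_j(h/\gamma_j)+A_j(h)+B_j(h),\label{eq:b2}\\
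\dbf_j(h,\infty,\infty)&\le\mu_j(h)+A_j(h).\label{eq:b3}
\end{align}
The right side of \eqref{eq:b3} is at most the $j$-th term of $M(h)$. If $\CC_j$ is not mixed, then $\mu_j$ or $B_j$ is identically zero, and the same is true of \eqref{eq:b2}.

\textbf{Case (a).} The left side of \eqref{eq:L} is at most $M(h)\le\lambda h=h/\gamma_c$. By \eqref{eq:b1} and $\mu\le M$, the left side of \eqref{eq:H} is at most
\[
\mu(\lambda t)+H(t)\le\lambda^2t+(1-\lambda^2)t=t .
\]

\textbf{Case (b).} For $c=1$, the left side of \eqref{eq:L} is again at most $M(h)\le h/\gamma_1$. For $c\ne1$ it is at most
\[
M(h)+\mu_1(\lambda h)\le(\lambda+\lambda^2)h=h/\gamma_c .
\]
Every stretch is at least $1/(\lambda+\lambda^2)$. So the left side of \eqref{eq:H} is at most $\mu((\lambda+\lambda^2)t)+H(t)\le t$.

For the last statement, take $\lambda=1/\varphi$ in (a), so that $1-\lambda^2=\lambda$. Take $\lambda=1/\psi$ in (b), so that $1-\lambda^2-\lambda^3=\lambda$. By \eqref{eq:feas}, multiplying the WCETs of a feasible system by at most $\lambda$ gives $M(t)\le\lambda t$ and $H(t)\le\lambda t$.
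\end{IEEEproof}

These guarantees can be obtained in polynomial time with an arbitrarily small loss, using the linearization of~\cite{AlSl04}. Take a rational $\lambda$ just below $1/\varphi$ or $1/\psi$, and an integer $K\ge1$. Replace $N_i(t)$ by $1+(t-D_i)/T_i$ for $t\ge D_i+KT_i$. This increases $M$ and $H$ by a factor of at most $1+1/K$. The new functions are convex between the points $D_i+kT_i$, $0\le k\le K$, and after the last of them, and they jump only upwards. They are therefore bounded by $\lambda t$ exactly when this holds at those $O(nK)$ points and $\max\{U^M,U^H\}\le\lambda$.

\subsection{Plain EDF with Zero Tolerance Limits}

When all limits are zero, $M=\mu+A$ and the first overrun is the EMS. Here the factor $\varphi$ needs no change to the scheduler. It suffices to tighten each deadline according to the $LC$-mode demand of the $HC$ tasks at that deadline.

\begin{theorem}
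\label{thm:edf}
Let all tolerance limits be zero, and let $0<\lambda<1$. Suppose $\mu(t)+A(t)\le\lambda t$ and $H(t)\le(1-\lambda^2)t$ for all $t$. Give each $HC$ task the tightened deadline
\begin{equation}
D_i^L=\min\{\lambda D_i,\;\lambda^2D_i+A(D_i)\}.
\label{eq:vd}
\end{equation}
Then plain EDF has no miss. With $\lambda=1/\varphi$, it has speedup factor $\varphi$ on constrained-deadline systems with zero limits.
\end{theorem}

The choice \eqref{eq:vd} is admissible, since $C_i^L\le A(D_i)\le\lambda D_i$, and it takes $O(n^2)$ operations to compute. For $v>0$, let $e(v)$ be the maximum of $v/\lambda$ and the deadlines $D_i$ of the $HC$ tasks with $D_i^L\le v$. We first bound the work that tightening brings forward.

\begin{lemma}
\label{lem:e}
Under the assumptions of Theorem~\ref{thm:edf}, an $HC$ task $\tau_i$ has at most $N_i(e(v))$ jobs with release time and tightened deadline in $[0,v]$. Moreover, $\mu(v)+A(e(v))\le v$.
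\end{lemma}
\begin{IEEEproof}
If there are $k+1$ such jobs, then $D_i^L+kT_i\le v$. We must show that $D_i+kT_i\le e(v)$. For $k=0$ this holds by definition. For $k\ge1$,
\begin{align*}
v&\ge\lambda^2D_i+kT_i\\
&=\lambda(D_i+kT_i)+(1-\lambda)(kT_i-\lambda D_i)\\
&\ge\lambda(D_i+kT_i),
\end{align*}
because $D_i\le T_i$. This proves the first statement.

Write $e=e(v)$. If $e=v/\lambda$, then $\mu(v)+A(e)\le\mu(e)+A(e)\le v$. Otherwise $e=D_i$ for a task with $D_i^L\le v<\lambda D_i$. Then \eqref{eq:vd} gives $D_i^L=\lambda^2e+A(e)$, so $A(e)\le v-\lambda^2e\le(1-\lambda)v$. Adding $\mu(v)\le\lambda v$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:edf}]
Let the first miss be at $t$, and let $[o,t)$ be the interval of Lemma~\ref{lem:window} with unit stretches. If there is no overrun by $t$, then Lemma~\ref{lem:e} gives $t-o<\mu(t-o)+A(e(t-o))\le t-o$, a contradiction. So the EMS occurs at some $x\le t$.

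Let $\mathcal J$ be the set of $HC$ jobs with real deadline at most $t$ that have not finished by $x$, including those released later. It contains the job that misses. If $o\ge x$, then $t-o<H(t-o)$, which is impossible. Hence $o<x$, and $[x,t)$ is filled by jobs of $\mathcal J$. One of the jobs of $\mathcal J$ is released before $x$, since otherwise $t-x<H(t-x)$.

Let $J^*$ be a job of $\mathcal J$ with the earliest release, and let $\tau_i$ be its task. Consider the longest interval ending at $x$ throughout which the processor runs jobs whose tightened deadlines are no later than that of $J^*$. Move the time origin to its start. Under EDF, every job that runs in $[0,x)$ is then released at or after $0$. Since $J^*$ is pending from its release until $x$, we have $r:=r(J^*)\ge0$. Put $v=r+D_i^L$ and $d=t-r\ge D_i$.

The processor is busy in $[0,t)$, and each job that runs there has tightened deadline at most $v$ or belongs to $\mathcal J$. The $LC$ jobs thus receive at most $\mu(v)$. For an $HC$ task $\tau_k$, the last job that runs in $[0,t)$ or misses is of one of these two kinds. By Lemma~\ref{lem:e}, the task has at most $N_k(\max\{e(v),t\})$ such jobs. Only jobs of $\mathcal J$ can exceed their $LC$ WCETs in $[0,t)$, and their releases and real deadlines lie in $[r,t]$. Since a job of $\mathcal J$ is unfinished at $t$,
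\begin{equation}
t<\mu(v)+A(\max\{e(v),t\})+H(d)-A(d).
\label{eq:key}
\end{equation}

\textbf{Case 1} ($t\ge e(v)$): Here $v\le\lambda t$. As $H-A$ is nondecreasing, the right side of \eqref{eq:key} is at most $\mu(v)+H(t)\le\lambda^2t+(1-\lambda^2)t=t$.

\textbf{Case 2} ($t<e(v)$): By Lemma~\ref{lem:e}, the first two terms on the right side of \eqref{eq:key} sum to at most $v$. From $d\ge D_i$ and \eqref{eq:vd},
\[
H(d)-A(d)\le d-\bigl(\lambda^2d+A(d)\bigr)\le d-D_i^L .
\]
The right side of \eqref{eq:key} is thus at most $v+d-D_i^L=t$.

Both cases contradict \eqref{eq:key}. The speedup factor follows from \eqref{eq:feas}, as in Theorem~\ref{thm:speed}.
\end{IEEEproof}

\subsection{Implicit Deadlines}

Suppose that $D_i=T_i$ for all tasks, and that the processor may be shared at fluid rates. The dual-rate method of~\cite{MCF14,BEG15} then extends directly to any number of mixed components. Let $u_i^L=C_i^L/T_i$ and $u_i^H=C_i^H/T_i$.

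\begin{theorem}
An implicit-deadline system with $\max\{U^M,U^H\}\le3/4$ has a correct online fluid schedule. This gives speedup factor $4/3$ for any components and limits.
\end{theorem}
\begin{IEEEproof}
Run an $LC$ task at rate $u_i^L$ until it is dropped. Run an $HC$ task at rate $u_i^L+u_i^H/3$ in $LC$ mode, and at rate $u_i^H+u_i^H/3$ in $HC$ mode. The rates sum to at most $U^M+U^H/3\le1$ before the EMS, and to $4U^H/3\le1$ after it. An $LC$ job that is not dropped finishes on time. With $\rho=u_i^L/u_i^H$, an $HC$ job takes at most
\[
T_i\Bigl(\frac{\rho}{\rho+1/3}+\frac{3(1-\rho)}{4}\Bigr)
\]
time units. This is at most $T_i$, because $(1-\rho)(\rho+1/3)\le4/9$.
\end{IEEEproof}

No online scheduler has a factor below $4/3$ for implicit deadlines, even when all limits are zero~\cite{BBA12}.

\section{Worst-Case Evaluation}

We evaluate the bounds above by proving lower bounds. An $HC$ task is written $(C^L,C^H,D)$ and an $LC$ task $(C,D)$. Unless stated otherwise, all tasks have the same large period, so that \eqref{eq:feas} need only be checked at the relative deadlines. Dividing WCETs by $s$ is the same as running at speed $s$.

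\subsection{Limits of Plain EDF}

\begin{theorem}
\label{thm:lbedf}
The following hold for every way of choosing tightened deadlines.

(a) The test of~\cite[Theorem~1]{GEPS15} has no speedup factor below $2$ on segregated systems.

(b) Plain EDF has no factor $s\le5/3$ on segregated systems.

(c) Plain EDF has no factor below $2$ when the number of mixed components is unrestricted.
\end{theorem}
\begin{IEEEproof}
(a) Let $\epsilon=1/K$ for a large integer $K$, and let all periods be $1$. Take $K$ components that each hold one $LC$ task $((1-\epsilon)/K,1)$. Add a component with limit zero that holds the $HC$ task $(\epsilon,1,1)$. This system is feasible. Divide its WCETs by $s\ge1$, and take unit stretches, $t=1+\epsilon$ and $x=\epsilon$. Each $LC$ task has $P_i(t,x)=(1-\epsilon)/(Ks)$, and the $HC$ task has $Q_i(t,x)=1/s$. So \eqref{eq:H} requires $s\ge(2-\epsilon)/(1+\epsilon)$. By Theorem~\ref{thm:dom}(a), so does the test of~\cite{GEPS15}.

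(b) Let $\epsilon=1/20$, and take three components:
\[
\begin{array}{lll}
TL=0: & \tau_1=(\epsilon,4,4), & \tau_2=(1,3,10),\\
TL=1: & \tau_3=(\epsilon,3,7), & \tau_4=(\epsilon,3,13),\\
LC: & \tau_5=(4-3\epsilon,7), & \tau_6=(5,13).
\end{array}
\]
At $t=4,7,10,13$ we have $H(t)=t$, while $M(t)$ equals $\epsilon$, $7-2\epsilon$, $8-2\epsilon$ and $13-\epsilon$. The system is therefore feasible. We show that EDF fails at speed $5/3$. For a smaller speed $s$, multiply all WCETs by $3s/5$.

\textbf{Case 1} ($D_2^L\le7$): Release $\tau_2$ and $\tau_5$ at $0$, $\tau_3$ at $\epsilon$, and $\tau_1$ at $3$. The job of $\tau_2$ needs one unit, and the others need their largest WCETs. Once $\tau_3$ has received $\epsilon$, its current deadline is $7+\epsilon$. Its overrun causes no EMS. Hence $\tau_2$ and $\tau_5$ finish by time $3$. A correct schedule must then execute $12-3\epsilon$ units by time $7+\epsilon$, which exceeds $\frac53(7+\epsilon)$.

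\textbf{Case 2} ($D_2^L>7$): Release $\tau_6$ at $0$, $\tau_4$ at $\epsilon$, $\tau_2$ and $\tau_5$ at $3+\epsilon$, $\tau_3$ at $6$, and $\tau_1$ at $9$. Every job needs its largest WCET. Task $\tau_4$ receives at most $\epsilon$ while an $LC$ job is pending, and its overrun alone causes no EMS. So $\tau_6$ finishes by $3+\epsilon$. Next, $\tau_5$ has priority over $\tau_2$ and finishes before time $6$. Both $LC$ jobs thus run in full. A correct schedule must execute $22-3\epsilon$ units by time $13+\epsilon$, which exceeds $\frac53(13+\epsilon)$.

(c) Let $0<\epsilon<1/K$. For $j=1,\dots,K$, let $\CC_j$ have limit $1$, an $LC$ task $(1-\epsilon,K)$, and an $HC$ task $(\epsilon,1,K-j+1)$. Then $M(t)=H(t)=\lfloor t\rfloor$ for $t\le K$, so the system is feasible. No EMS can occur.

Release the $LC$ job of $\CC_j$ at $(j-1)\epsilon$, and its $HC$ job at $j+1$ with requirement $1$. Every $HC$ job has real deadline $K+2$, so it receives at most $\epsilon$ ahead of pending $LC$ jobs. Before time $j+1$, the $j$-th $LC$ job and the work that precedes it total at most $j$. At any speed $s\ge1$, this job therefore finishes before $j+1$, and is not dropped. Hence $K(2-\epsilon)\le s(K+2)$. Now let $K\to\infty$.
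\end{IEEEproof}

\subsection{Limits of All Online Schedulers}

The first bound below is the known two-job argument~\cite{TC12}, which we include for completeness. The second shows that a single mixed component makes the problem strictly harder.

\begin{theorem}
\label{thm:lb}
No online scheduler has a speedup factor below $\varphi$ on systems with zero limits, and hence on segregated systems. None has a factor below $(3+\sqrt{17})/4>1.78$ on systems with one mixed component and one $LC$ component.
\end{theorem}
\begin{IEEEproof}
With zero limits, the tasks $(1,1)$ and $(\varphi-1,\varphi,\varphi)$ are feasible. Release both at $0$. When the $HC$ job has received $\varphi-1$, let it overrun to its full WCET if the $LC$ job has finished, and let it finish otherwise. A correct scheduler executes either $1+\varphi=\varphi^2$ units by time $\varphi$, or $\varphi$ units by time $1$.

For the second bound let $a=(\sqrt{17}-1)/2$, so that $a(1+a)=4$. The mixed component has limit $1$, the $LC$ task $(1-\epsilon,1)$, and the $HC$ tasks
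\[
X=(\epsilon,1,1),\qquad Y=(a-1,\;a-\epsilon,\;1+a).
\]
The other component has the $LC$ task $(1,2)$. At $t=1,2,1+a$ we have $M(t)=t$ and $H(t)\le t$, so the system is feasible.

Release $X$ at time $1$ with requirement $1$, and the other tasks at $0$. When $Y$ has received $a-1$, let it overrun to its full WCET if both $LC$ jobs have finished, and let it finish otherwise. The first $LC$ job cannot be dropped by its deadline, because $X$ overruns only after time $1$. The second cannot be dropped either, because an EMS needs both $X$ and $Y$ to overrun. Both must therefore finish on time.

If $Y$ does not overrun, it finishes before one of the $LC$ jobs, and $2+a-\epsilon$ units are executed by time $2$. If it overruns, $3+a-2\epsilon$ units are executed by time $1+a$. As $\epsilon\to0$, both required speeds tend to $1+a/2=(3+\sqrt{17})/4$.
\end{IEEEproof}

\section{Conclusions}

We gave a scheduler and a test that extend the flat framework of Gu et al.\ and avoid its enumeration over components. On segregated systems they lower the speedup factor from $2$ to the optimal value $\varphi$. In this sense tolerance limits cost nothing there, since the classical model already requires $\varphi$. For the classical model with constrained deadlines, we showed that plain EDF attains $\varphi$ as well.

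Two gaps remain for constrained deadlines. With one mixed component, the optimal factor lies between $1.78$ and $1.84$. With more mixed components, we do not know whether any online scheduler has a factor below $2$. Our results concern the worst case under flat scheduling, and we have not studied average-case performance or hierarchical scheduling.

\begin{thebibliography}{99}
\bibitem{Ves07} S. Vestal, ``Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance,'' in \emph{RTSS}, 2007.
\bibitem{GEPS15} X. Gu, A. Easwaran, K.-M. Phan, and I. Shin, ``Resource efficient isolation mechanisms in mixed-criticality scheduling,'' in \emph{ECRTS}, 2015. Numbering follows arXiv:2004.02400.
\bibitem{BBA12} S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, ``The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems,'' in \emph{ECRTS}, 2012.
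\bibitem{JACM15} S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, ``Preemptive uniprocessor scheduling of mixed-criticality sporadic task systems,'' \emph{J. ACM}, vol. 62, no. 2, 2015.
\bibitem{EkYi12} P. Ekberg and W. Yi, ``Bounding and shaping the demand of mixed-criticality sporadic tasks,'' in \emph{ECRTS}, 2012.
\bibitem{Eas13} A. Easwaran, ``Demand-based scheduling of mixed-criticality sporadic tasks on one processor,'' in \emph{RTSS}, 2013.
\bibitem{PPGG24} S. Picard, A. Paolillo, G. Geeraerts, and J. Goossens, ``Exact schedulability test for sporadic mixed-criticality real-time systems using antichains and oracles,'' arXiv:2410.18308, 2024.
\bibitem{TC12} S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, N. Megow, and L. Stougie, ``Scheduling real-time mixed-criticality jobs,'' \emph{IEEE Trans. Computers}, vol. 61, no. 8, 2012.
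\bibitem{LiBa10} H. Li and S. Baruah, ``An algorithm for scheduling certifiable mixed-criticality sporadic task systems,'' in \emph{RTSS}, 2010.
\bibitem{GES11} N. Guan, P. Ekberg, M. Stigge, and W. Yi, ``Effective and efficient scheduling of certifiable mixed-criticality sporadic task systems,'' in \emph{RTSS}, 2011.
\bibitem{BDBB18} A. Burns, R. I. Davis, S. Baruah, and I. Bate, ``Robust mixed-criticality systems,'' \emph{IEEE Trans. Computers}, vol. 67, pp. 1478--1491, 2018.
\bibitem{FMC18} G. Chen, N. Guan, D. Liu, Q. He, K. Huang, T. Stefanov, and W. Yi, ``Utilization-based scheduling of flexible mixed-criticality real-time tasks,'' \emph{IEEE Trans. Computers}, vol. 67, no. 4, 2018.
\bibitem{BMR90} S. Baruah, A. Mok, and L. Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{RTSS}, 1990.
\bibitem{AlSl04} K. Albers and F. Slomka, ``An event stream driven approximation for the analysis of real-time systems,'' in \emph{ECRTS}, 2004.
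\bibitem{MCF14} J. Lee, K.-M. Phan, X. Gu, J. Lee, A. Easwaran, I. Shin, and I. Lee, ``MC-Fluid: Fluid model-based mixed-criticality scheduling on multiprocessors,'' in \emph{RTSS}, 2014.
\bibitem{BEG15} S. Baruah, A. Easwaran, and Z. Guo, ``MC-Fluid: Simplified and optimally quantified,'' in \emph{RTSS}, 2015.
\end{thebibliography}

\appendix

\subsection{Comparison with the Earlier Test}

We prove Theorem~\ref{thm:dom}(a). With unit stretches, \eqref{eq:L} follows from \eqref{eq:H} and \eqref{eq:inf}. It remains to show that a violation of \eqref{eq:H} yields a violation of the test of~\cite{GEPS15}.

Let $t$, $x$ and $y_1,\dots,y_p$ give a violation. We may take $y_j=x$ when $TL_j=0$. Decrease all positive switch instants by the same small amount. The violation persists, because $P_i$ is continuous and $Q_i$ is nonincreasing. We may therefore assume that no positive switch instant has the form $t-D_i-kT_i$ with $k\in\mathbb Z$.

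Fix a task $\tau_i$ and a switch instant $z$. Let $F_a$, $F_b$ and $F_c$ be the bounds in Equations~(3), (4) and~(5) of~\cite{GEPS15}.

Both $F_a$ and $F_b$ use releases at $0,T_i,2T_i,\dots$. They count $C_i^L$ for each job before the one released at $r=\lfloor z/T_i\rfloor T_i$. For that job they count at least $\min\{C_i^L,z-r\}$ if $r+D_i^L\le t$. Hence both are at least $P_i(t,z)$.

Bound $F_c$ uses periodic releases ending with a real deadline at $t$. Suppose $t\ge D_i$. By our assumption on $z$, it counts $C_i^H$ for each job of this pattern in $[0,t]$ whose tightened deadline is at least $z$, and $C_i^L$ for the others. So $F_c\ge Q_i(t,z)$. If $t<D_i$, then $Q_i(t,z)=0$.

An $LC$ task is assigned $F_a$ in~\cite{GEPS15}. An $HC$ task is assigned at least $\max\{P_i(t,z),Q_i(t,z)\}$, as the three cases of that paper show.
\begin{itemize}
\item If $t-z<D_i-D_i^L$, it is assigned $F_b$. Here $Q_i=N_i(t)C_i^L$. Also $kT_i+D_i\le t$ implies $kT_i+D_i^L<z$, so $Q_i\le P_i$.
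\item If $t-z\ge D_i$, it is assigned $F_c$. Here $kT_i<z$ implies $kT_i+D_i\le t$, so $P_i\le Q_i$.
\item Otherwise it is assigned $\max\{F_b,F_c\}$.
\end{itemize}
The component demand of~\cite{GEPS15} evaluates the $LC$ tasks at $y_j$ and the $HC$ tasks at $x$. It then adds the $TL_j$ largest gains obtained by evaluating an $HC$ task at $y_j$ instead. It is thus at least $\dbf_j(t,x,y_j)$, and the sum over components exceeds $t$.

\subsection{Bounding the Number of Test Points}

We prove Theorem~\ref{thm:dom}(b).

\textbf{Long intervals.} For $0\le z\le h$ and any $h'$,
\begin{align*}
P_i(h',z)&\le u_i^Lz+C_i^H,\\
Q_i(h,z)&\le u_i^Lz+u_i^H(h-z)+C_i^H .
\end{align*}
Let $U_j^M$ and $U_j^H$ be the contributions of $\CC_j$ to $U^M$ and $U^H$, and let $y\le x\le h$. The second bound with $z=y$ also bounds $R_i(h,x,y)$. In the resulting bound on $\dbf_j(h,x,y)$, the coefficients of $y$ and of $x-y$ are each at most $U_j^M$, and the coefficient of $h-x$ is $U_j^H$. Therefore
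\[
\sum_j\DBF_j(h,x)\le xU^M+(h-x)U^H+\sum_iC_i^H .
\]
This gives \eqref{eq:H} for $t\ge t_{MAX}$. With $x=h$ and \eqref{eq:inf}, it gives \eqref{eq:L} for $h\ge t_{MAX}$.

\textbf{Switch instants.} Write $h$ for the interval length in both conditions. By the argument preceding \eqref{eq:inf}, the maximum defining $\DBF_j(h,\infty)$ may be restricted to $y\le h$. Now raise each finite switch instant $z$ to $h-\lfloor h-z\rfloor$. This preserves their order and decreases no $P_i$. It changes no $Q_i$, because the task parameters are integers. So only instants at integer distances from $h$ need to be considered.

\textbf{Interval lengths.} Let $Z$ consist of the integers and the integer multiples of the stretches in $[0,t_{MAX}]$. Then $|Z|=O(g\,t_{MAX})$. Let $w<w'$ be consecutive points of $Z$, and fix the integer distances, each at most $\lfloor w\rfloor$. As $h$ ranges over $[w,w')$, each $Q_i$ term is constant and each $P_i$ term is affine. The left sides of \eqref{eq:H} and \eqref{eq:L} are therefore convex on $[w,w')$, and at $w'$ they can only jump upwards. If the conditions hold at $w$ and $w'$, they hold in between.

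It thus suffices to examine $O(g\,t_{MAX}^3)$ triples $(h,x,y)$. Each $P_i$ and $Q_i$ takes constant time, since at most one term of $P_i$ lies strictly between $0$ and $C_i^L$. The best set $S$ is found by linear-time selection. Each triple therefore costs $O(n)$ operations over all components, which proves the bound.

\end{document}
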